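# Average-Case Complexity of Optional Pólya Tree Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optional Pólya Tree (OPT) is a prior on densities whose posterior is given by a finite recursion. With $n$ samples in $p$ dimensions, the recursion takes superpolynomial time once $p$ grows faster than $\log n$. We study the cost of inference when the data are drawn from the self-similar OPT prior itself. A new algorithm, named Ranked-Lookahead Optional Pólya Tree (RL-OPT), approximates the marginal likelihood and the whole posterior. For $p\le n$ and any fixed expected error, it runs in time $n^{O(1)}p^{O(\sqrt{\log n})}$. Conversely, suppose that detecting a noisy $k$-parity among $d$ variables needs time $d^{\Omega(k)}$. If the stopping probability is below $1/2$, $p=n$ and the error is a small constant, then every algorithm needs time $p^{\Omega(\sqrt{\log n}/\log\log n)}$. Under a sharper hypothesis on planted subcubes, which we verify for statistical query algorithms, the leading constant in our exponent is also optimal.

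## 1 Introduction

Recursive partitioning is a common way to estimate a multivariate density, since the data can decide where to refine and along which coordinate. The Pólya tree (Ferguson, 1974) is a Bayesian model of this kind with a fixed partition. Hutter (2005) added random stopping, and Wong and Ma (2010) added a random choice of coordinate, which gives the Optional Pólya Tree (OPT). The model is conjugate, it extends to two-sample problems (Ma and Wong, 2011), and its one-dimensional posterior adapts to smoothness (Castillo and Randrianarisoa, 2022).

The obstacle in high dimension is computation. The cached recursion of Jiang et al. (2013), like the dynamic program of Blanchard et al. (2007), visits dyadic regions of every shape. For $p=n$ it takes at least $p^{(1-o(1))\log_2 n}$ steps. Jiang et al. therefore proposed the Limited-Lookahead OPT (LL-OPT), which looks $h$ levels ahead at a cost growing like $p^h$. Sequential Monte Carlo (Lu et al., 2013; Awaya and Ma, 2024) and greedy fitting (Sha et al., 2026) are other alternatives. Two questions remain: 1) How much lookahead is needed to recover the posterior itself? 2) Could an entirely different algorithm do so in polynomial time?

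Related results answer neither question. Worst-case tree densities encode hard learning problems (Feldman et al., 2008; Gopalan et al., 2020), but these hard densities are very unlikely under the prior. The lower bounds of Tan, Klusowski and Balasubramanian (2024) and Tan, Ronen, Saarinen and Yu (2024) concern particular greedy and Markov chain methods for regression. Faster tree learners exist for smoothed product inputs (Kalai and Teng, 2008; Brutzkus et al., 2020), and for monotone densities or with conditional samples (Blanc et al., 2023). They return an accurate estimate and do not approximate a posterior.

In this paper we address both questions for data generated by the model. We use the self-similar prior, with constant stopping probability $\rho$, uniform choice of coordinate and symmetric Beta splits. The prior has a growth exponent $\gamma\in[0,1)$, which is positive exactly when $\rho<1/2$. For $p\le n$ we obtain the following results.

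1. For any $\beta\in(\gamma,1]$, the posterior and the marginal likelihood can be approximated to any fixed expected error in time
$$n^{O(1)}\,p^{\,2\sqrt{\beta\log_2 n}+O(\log\log n)}.$$
This is polynomial up to dimension $\exp(O(\sqrt{\log n}))$.
2. Assume the hardness of sparse noisy parity (Hypothesis A). If $\rho<1/2$ and $\log p\gg\sqrt{\log n}\,\log\log n$, then a small constant error requires time $p^{\Omega(\sqrt{\log n}/\log\log n)}$. For every $\rho$, no algorithm attains error $\delta$ in time polynomial in $n$, $p$ and $1/\delta$.
3. Assume that exhaustive search is essentially optimal for detecting a planted subcube (Hypothesis B). If $\rho<1/2$ and $\log p\gg\sqrt{\log n}$, then the leading constant $2\sqrt\gamma$ in the exponent is optimal for small constant errors.

We know of no earlier guarantee for the OPT posterior in time $p^{o(\log n)}$ when $p$ is a power of $n$, nor of any hardness result for data drawn from the prior.

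Section 2 reviews the model, and Section 3 presents the algorithm. Section 4 analyzes its running time and error. Section 5 proves the lower bounds, and Section 6 discusses their scope.

## 2 Optional Pólya Tree and the inference problem

Let $\Omega=[0,1)^p$ with $p\ge2$. Fix rational numbers $\rho\in(0,1)$ and $\alpha>0$. A *region* is a product of dyadic intervals. Cutting a region $A$ at the midpoint of coordinate $j$ gives regions $A^j_0$ and $A^j_1$. The *level* of a region is the number of cuts needed to obtain it from $\Omega$.

The prior grows a random tree $T$ from $\Omega$. Each node stops with probability $\rho$, and its mass is then spread uniformly. Otherwise it is cut along a uniformly chosen coordinate, and its children receive fractions $\theta$ and $1-\theta$ of its mass, where $\theta\sim\mathrm{Beta}(\alpha,\alpha)$. All choices are independent. This defines a random probability measure $Q$ (Wong and Ma, 2010, Theorem 1).

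The data $\boldsymbol x=(x_1,\dots,x_n)$ are independent draws from $Q$. We write $P$ and $E$ for the joint law, and $n(A)$ for the number of points in $A$. Constants $c,C>0$ may change between occurrences. They depend only on $\rho$, $\alpha$ and other parameters declared fixed. Algorithms read the data through their binary digits.

Let $\tau^*$ be $T$ truncated at the first nodes that contain at most one point. We call it the *occupied tree*. It is almost surely finite. For a possible occupied tree $\tau$, put
$$W(\tau)=\rho^{\#\{\text{leaves with at least two points}\}}\prod_{A\text{ cut along }j}\frac{1-\rho}{p}\,w\big(n(A^j_0),n(A^j_1)\big),$$
where $w(a,b)=2^{a+b}E[\theta^a(1-\theta)^b]$. Integrating out the Beta variables shows that $W$ is the joint density of $(\tau^*,\boldsymbol x)$.

Let $\Phi(A)$ be the sum of $W$ over occupied trees rooted at $A$. Then $\Phi(A)=1$ if $n(A)\le1$, and otherwise
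$$\Phi(A)=\rho+\frac{1-\rho}{p}\sum_{j=1}^p w\big(n(A^j_0),n(A^j_1)\big)\,\Phi(A^j_0)\,\Phi(A^j_1).\tag{2.1}$$
This is the recursion of Wong and Ma (2010), divided by the uniform likelihood on $A$. The marginal likelihood is $\Phi(\Omega)$, also written $\Phi_n(\boldsymbol x)$, and the posterior is $\pi(\tau\mid\boldsymbol x)=W(\tau)/\Phi(\Omega)$. Given $\tau^*$, the rest of the posterior is explicit by Beta conjugacy.

The cached algorithm evaluates (2.1) at every region with at least two points. At level $l=\lfloor\log_2n\rfloor-1$ there are $\binom{l+p-1}{l}\ge(p/l)^l$ shapes, and each shape has such a region. This gives the costs quoted above.

**Definition 2.1.** An algorithm performs *$\delta$-accurate inference* if it does at least one of the following for data drawn from $P$.

(a) It returns $\Phi(\Omega)$ within a factor of $2$ with probability at least $1-\delta$.

(b) It returns a tree whose law given $\boldsymbol x$ has expected total variation distance at most $\delta$ from $\pi(\cdot\mid\boldsymbol x)$.

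For $\rho<1/2$, let $\gamma\in(0,1)$ be the solution of
$$2(1-\rho)E\theta^\gamma=1.\tag{2.2}$$
For $\rho\ge1/2$, let $\gamma=0$. For example, $\alpha=1$ gives $\gamma=(1-2\rho)_+$.

Three properties follow directly from the construction.

- **(P1)** Given the upper part of the tree and the indices of the points in each unexplored node, the subtrees and rescaled points in these nodes are independent copies of the model.
- **(P2)** The path of a given point has at least $d$ cuts with probability $(1-\rho)^d$.
- **(P3)** Given $T$ and the leaf of every point, the points are independent and uniform on their leaves. The same holds for $\tau^*$.

A cut in a node with $m\ge1$ points sends a beta-binomial number $\mathsf K$ of them to the left. By Stirling's formula,
$$b_m(a):=P(\mathsf K=a)\asymp(a+1)^{\alpha-1}(m-a+1)^{\alpha-1}m^{1-2\alpha}.$$
Consequently, for $z\ge0$,
$$P(|2\mathsf K-m|\le z)\le C\,\frac{z+1}{m},\qquad P(\mathsf K\le z)\le C\Big(\frac{z+1}{m}\Big)^{\alpha},\tag{2.3}$$
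and
$$b_m(a)\ge c/m\quad(m/4\le a\le3m/4),\qquad b_m(a)\ge c\,m^{-1-\alpha}\quad(0\le a\le m).\tag{2.4}$$

## 3 Acceleration by ranked lookahead

Define the *imbalance* of coordinate $j$ in $A$ as $Z_j(A)=|n(A^j_0)-n(A^j_1)|$. In a node with $m$ points, noise produces imbalances of order $\sqrt{m\log p}$, and the true cut usually exceeds this level.

A true cut can hide in the noise only by nearly halving the sample. A path with $k$ hidden cuts must therefore hide them at sample sizes of order at least $\log p,\ 2\log p,\ \dots,\ 2^{k-1}\log p$. The corresponding probabilities multiply to about $2^{-k^2/4}$. Among roughly $n^\gamma$ paths we thus expect at most $2\sqrt{\gamma\log_2n}$ hidden cuts on any one path. Exhaustive search should be spent only on these cuts.

Two difficulties remain. A visible cut need not have the largest imbalance, and very small regions give no guidance at all. The Ranked-Lookahead Optional Pólya Tree (RL-OPT) handles the first by charging each cut according to its rank, and the second by an exact counting formula. Charging for departures from a heuristic order is the idea of limited discrepancy search (Harvey and Ginsberg, 1995). Restricting a tree search to high-scoring coordinates also appears in Blanc et al. (2022, 2023).

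Fix $\beta\in(\gamma,1]$. For $n\ge2$ and $\delta\in(0,1/2)$, set
$$\Lambda=\lceil C_1\log(n/\delta)\rceil,\qquad M=\lceil C_2\log p+\sqrt\Lambda\,\rceil,$$
$$k=\Big\lceil2\sqrt{\log_2(2n^\beta/\delta)}\,\Big\rceil,\qquad B=e^{C_3\Lambda}(4p)^k,$$
where $C_1,C_2,C_3$ are sufficiently large constants.

A region is *large* if $n(A)>M$, and *small* otherwise. In a large region, sort the coordinates by decreasing imbalance, breaking ties by index. The cut of rank $r$ has *price* $4\min(r^2,p)$. An occupied tree is *admissible* if its depth is at most $\Lambda$ and, along each path from the root, the prices of the cuts in large regions multiply to at most $B$.

RL-OPT computes
$$\widehat\Phi=\sum_{\tau\text{ admissible}}W(\tau).$$
It runs (2.1) depth first, starting with budget $B$. In a large region of level less than $\Lambda$, it tries each cut whose price is at most the current budget. Both children receive the budget divided by that price. In a small region it obtains the sum over all subtrees of the remaining depth from Lemma 4.1 below.

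The stored values allow top-down sampling from $\widehat\pi(\tau\mid\boldsymbol x)=W(\tau)/\widehat\Phi$ on the admissible trees.

## 4 Time complexity and error analysis for RL-OPT

We first show that deep lookahead is cheap in a region with few points.

**Lemma 4.1.** *Suppose $A$ contains $m\ge2$ points. The sum of $W$ over occupied trees rooted at $A$ of depth at most $d$ can be computed in $p\,(m+d)^{O(m)}$ arithmetic operations. The same bound holds for sampling such a tree proportionally to $W$.*

*Proof.* Consider a set $S$ of at least two points that is the content of some node. It passes intact through a *run* of $\ell_S\ge0$ cuts, each of which has an empty child. Then either the tree stops, or a *separating cut* divides $S$ into an unordered pair of nonempty sets. There are at most $m-1$ such sets.

Call this hierarchy of sets, with its run lengths, the *skeleton*. There are at most $m4^mm^m(d+1)^m$ skeletons. Since $w$ is symmetric, the skeleton determines the weight and the depth of the tree. It remains to count the ways of assigning coordinates to its cuts that agree with the data.

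Regard each run and each separating cut as a *slot*. There are at most $2m$ slots. Let $\boldsymbol\ell$ list the number of cuts in each slot, and let $\boldsymbol v_j$ list how many of these use coordinate $j$.

The digit read by a cut along $j$ is determined by the number of earlier cuts along $j$ on its path. Hence $\boldsymbol v_j$ alone determines which digits of coordinate $j$ are read in each slot. Put $F_j(\boldsymbol v_j)=1$ if these digits keep the required sets intact and make the required separations, and $F_j(\boldsymbol v_j)=0$ otherwise.

The order of coordinates within a run does not affect these conditions. In multi-index notation, the number of valid assignments is therefore
$$\boldsymbol\ell!\;[\boldsymbol z^{\boldsymbol\ell}]\prod_{j=1}^p\ \sum_{\boldsymbol v\le\boldsymbol\ell}F_j(\boldsymbol v)\frac{\boldsymbol z^{\boldsymbol v}}{\boldsymbol v!}.$$
This takes $p$ multiplications of truncated polynomials, each with at most $(d+1)^{2m}$ terms.

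To sample, choose a skeleton by its total weight. Recover $\boldsymbol v_p,\dots,\boldsymbol v_1$ by sampling backwards through the multiplications, and order each run uniformly. ∎

Call a cut of $T$ in a large node with $m$ points *weak* if its imbalance is less than $8\sqrt{m\log p}$. Call it *strong* otherwise.

**Lemma 4.2.** *If $C_2$ is large enough, then for every $i\ge0$ the probability that some path of $T$ has more than $i$ weak cuts is at most $n^\beta2^{-i(i+1)/4}$.*

*Proof.* Put $\kappa=2(1-\rho)E\theta^\beta<1$. By Jensen's inequality, the expected sum of $n(\cdot)^\beta$ over the children of a node with $m$ points is at most $\kappa m^\beta$. A tree started with $m$ points thus satisfies
$$E\sum_{A\in T}n(A)^\beta\le\frac{m^\beta}{1-\kappa}.\tag{4.1}$$

After a weak cut of $m$ points, each child has $m'\le m/2+4\sqrt{m\log p}$ points. Thus $\sqrt{2m'}\le\sqrt m+4\sqrt{\log p}$, which gives
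$$\sqrt m-10\sqrt{\log p}\ \ge\ \sqrt2\,\big(\sqrt{m'}-10\sqrt{\log p}\big).$$
Take $C_2\ge400$. A weak cut followed on a path by $i$ further weak cuts must then occur in a node with at least $2^iM/4$ points. By (2.3), such a node has a weak cut with probability at most $C2^{-i/2}\sqrt{\log p/M}$.

Let $g_i(m)$ be the probability that a tree started with $m\ge1$ points has a path with at least $i$ weak cuts. We claim that $g_i(m)\le m^\beta2^{-i(i-1)/4}$. This is clear for $i=0$. For the induction step, sum over the node of the first weak cut and over its two children. By (P1),
$$g_{i+1}(m)\le E\sum_{A\in T}C2^{-i/2}\sqrt{\frac{\log p}{M}}\cdot2\,n(A)^\beta\,2^{-i(i-1)/4}.$$
By (4.1), this is at most $m^\beta2^{-i(i+1)/4}$ when $C_2$ is large. ∎

A path may contain order $\Lambda$ strong cuts, and an individual rank may be large. Nevertheless, the product of their prices is polynomial in $n/\delta$.

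**Lemma 4.3.** *If $C_1$ and $C_3$ are large enough, then with probability at least $1-\delta/2$ the tree $\tau^*$ has depth at most $\Lambda$, and the prices of the strong cuts on each path multiply to at most $e^{C_3\Lambda}$.*

*Proof.* By (P2), every point has at most $\Lambda$ cuts on its path, except with probability $n(1-\rho)^\Lambda$. The deterministic estimates below are made on this event.

*Step 1: the rank of one cut.* Condition on $T$ and on the leaf of every point. Fix a node $A$ with $m\ge1$ points. Let $D(A)$ be the average, over these points, of the number of cuts on their paths from $A$ downward. Let $U_j$ count the points whose path from $A$ downward uses coordinate $j$. Then $\sum_jU_j\le mD(A)$.

By (P3), each of the other points falls in $A^j_0$ or $A^j_1$ by a fair coin, independently across points and coordinates. Hence $Z_j(A)\le U_j+|\xi_j|$, where the $\xi_j$ are independent sums of at most $m$ fair signs.

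Since $Ee^{\xi_j^2/(4m)}\le\sqrt2$, the variable
$$H_A=\sum_{j=1}^p\Big(\frac{\xi_j^2}{4m}-\log p\Big)_+$$
satisfies $Ee^{H_A}\le(1+\sqrt2/p)^p<5$. The expected number of nonempty nodes is at most $n/\rho$. Thus $H_A\le\Lambda$ at all of them, except with probability $5ne^{-\Lambda}/\rho$.

Suppose now that $A$ has a strong cut with imbalance $Z$. Any coordinate with $Z_j(A)\ge Z$ has $U_j\ge Z/2$ or $|\xi_j|\ge Z/2$. At most $2mD(A)/Z$ coordinates are of the first kind. Each coordinate of the second kind contributes at least $Z^2/(32m)$ to $H_A$. Since $D(A)\ge1$ and $Z\le m$, the rank of the cut satisfies
$$r\le\frac{2mD(A)}{Z}+\frac{32\Lambda m}{Z^2}\le32\,D(A)\Big(\frac mZ\Big)^2\Big(1+\frac\Lambda m\Big).\tag{4.2}$$

*Step 2: summing along a path.* Follow the point $x_1$. Let $A_0,\dots,A_{l-1}$ be the large nodes that are cut on its path, and let $A_l$ be the next node. Write $m_i=n(A_i)$ and $D_i=D(A_i)$, and let $Z_i$ be the imbalance of the cut at $A_i$. Let $D_i'$ be the value of $D$ at the sibling of $A_{i+1}$, or zero if that sibling is empty. Put
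$$\varepsilon_i=1-\frac{m_{i+1}}{m_i},\qquad a_i=\min(1/\varepsilon_i,\Lambda),\qquad e_i=\frac{m_i}{\max(Z_i,1)}.$$

We have $D_i=1+(1-\varepsilon_i)D_{i+1}+\varepsilon_iD_i'$. This identity gives both
$$\varepsilon_iD_i\le1+D_i'+\varepsilon_iD_{i+1}\quad\text{and}\quad\varepsilon_iD_{i+1}\le1+D_i'+D_{i+1}-D_i.$$
Also $D_i/a_i\le1+\varepsilon_iD_i$, because $D_i\le\Lambda$. Therefore
$$\log D_i\le\log a_i+D_i/a_i\le\log a_i+3+2D_i'+D_{i+1}-D_i.$$
The last two terms telescope, so
$$\sum_{i<l}\log D_i\le4\Lambda+\sum_{i<l}(\log a_i+2D_i').\tag{4.3}$$

Next consider $\log(1+\Lambda/m_i)$, which is always at most $\log(2\Lambda)$. If $m_i>\Lambda$, it is at most $1$. If $\varepsilon_i<\Lambda^{-1/2}$, it is at most $1+2\log a_i$. At each remaining step, a count of at most $\Lambda$ is multiplied by at most $e^{-1/\sqrt\Lambda}$, so there are at most $\sqrt\Lambda\log\Lambda$ such steps. Hence
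$$\sum_{i<l}\log(1+\Lambda/m_i)\le C\Lambda+2\sum_{i<l}\log a_i.\tag{4.4}$$

By (4.2)–(4.4), the logarithm of the product of the strong prices on this path is at most
$$C\Lambda+C\sum_{i<l}G_i,\qquad\text{where }G_i=\log a_i+\log e_i+D_i'.$$

*Step 3: an exponential moment.* Reveal the path one cut at a time, together with the whole sibling subtree at each cut. Given the past, and given that $A_i$ is large and is cut, the sibling has $a$ points with probability $2b_{m_i}(a)(m_i-a)/m_i\le2b_{m_i}(a)$.

Since $m_i\ge\sqrt\Lambda$ and $a_i\le\Lambda$, (2.3) gives the conditional bounds
$$P(a_i\ge y)\le Cy^{-\alpha/2},\qquad P(e_i\ge y)\le C/y\qquad(y\ge1).$$
By (P1), (P2) and Jensen's inequality, $D_i'$ has a bounded exponential moment of some fixed order. Hölder's inequality now yields a constant $s>0$ with $E[e^{sG_i}\mid\text{past}]\le C$.

Set $G_i=0$ for $i\ge l$. Then $E\exp(s\sum_{i<\Lambda}G_i)\le C^\Lambda$, so $\sum_{i<\Lambda}G_i\le C'\Lambda$ except with probability $e^{-\Lambda}$.

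The cuts on any path of $\tau^*$ lie on the path of some data point. A union bound over the $n$ points shows that the total failure probability is at most $n(1-\rho)^\Lambda+(1+5/\rho)ne^{-\Lambda}$. This is at most $\delta/2$ when $C_1$ is large. ∎

**Theorem 4.4.** *Fix $\rho$, $\alpha$ and $\beta\in(\gamma,1]$. For all $n,p\ge2$ and $\delta\in(0,1/2)$, RL-OPT runs on every input in time*
$$(n/\delta)^{C}\;p^{\,2\sqrt{\log_2(n^\beta/\delta)}+C\log\log(np/\delta)}.$$
*It can sample from $\widehat\pi$ within the same expected time. Its output satisfies $\widehat\Phi\le\Phi(\Omega)$, and for data drawn from the prior,*
$$E\,\big\|\widehat\pi(\cdot\mid\boldsymbol x)-\pi(\cdot\mid\boldsymbol x)\big\|_{\mathrm{TV}}=E\Big[1-\frac{\widehat\Phi}{\Phi(\Omega)}\Big]\le\delta.$$

*Proof.* The law $\widehat\pi$ is the posterior conditioned on admissibility. Both quantities inside the expectations therefore equal the posterior probability of the inadmissible trees. By the tower property, its expectation is the probability that $\tau^*$ is inadmissible.

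Each weak cut costs at most $4p$. By Lemma 4.2, no path has more than $k$ weak cuts, except with probability $\delta/2$. Together with Lemma 4.3, this proves the error bound.

For the running time, the reciprocal prices in a large region sum to at most $(\pi^2/6+1)/4<2/3$. Consider the sum, over all recursive calls at level $l$, of $n(A)$ divided by the product of the prices paid to reach that call. By induction it is at most $n(2/3)^l$. Each product is at most $B$, so at most $3nB$ calls have a nonempty region.

A call in a large region needs polynomially many operations in $n$ and $p$, apart from its subcalls. By Lemma 4.1, a call in a small region needs
$$p\,(M+\Lambda)^{O(M)}\le(n/\delta)^Cp^{C\log\log(np/\delta)}$$
operations. Each tree has at most $n\Lambda$ cuts, so the rational numbers involved have bit length polynomial in $n$, $\Lambda$ and $\log p$. Substituting the value of $B$ completes the proof. ∎

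In particular, if $\log p=O(\sqrt{\log n})$, any inverse-polynomial expected error is attained in time polynomial in $n$.

## 5 Lower bounds for OPT inference

We now show that long chains of weak cuts occur under the prior and hide a hard problem. The *advantage* of a test is its acceptance probability under the alternative minus its acceptance probability under the null.

**Definition 5.1.** For a set $S$ of $h\ge2$ coordinates, let
$$\mathcal C_S=\{y\in\Omega:y_j\ge1/2\text{ for all }j\in S\},\qquad\Psi_S=\frac{\mathbf 1_{\mathcal C_S}-2^{-h}}{1-2^{-h}},\qquad f_S=1+\tfrac12\Psi_S.$$
In the *planted subcube problem* $\mathrm{PS}(p,h,R)$ we observe a sample $Y$ of $m=2^hR$ independent points. Under the null they are uniform. Under the alternative they have density $f_S$, for one uniformly random $S$.

The density $f_S$ equals $3/2$ on $\mathcal C_S$ and is constant elsewhere. Apart from its mixing weight, it is the planted biclique distribution of Feldman et al. (2017).

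### 5.1 Reduction from planted subcubes

**Lemma 5.2.** *Put $L=2^{h^2/4}(CR)^h$ for a large constant $C$. Under the alternative there is an event $\mathcal G$ of probability at least $1-(h+1)e^{-cR}$ with the following properties.*

*(i) For every measurable set $F$, $\Pr(Y\in F,\ \mathcal G)\le L\int_F\Phi_m$.*

*(ii) On $\mathcal G$, $\Phi_m(Y)\ge p^{-h}L^{-1}e^{R/40}$.*

*Proof.* List $S$ in a uniformly random order $J=(j_1,\dots,j_h)$. The *chain* $J$ is the tree that cuts these coordinates in turn, always continues in the upper half, and stops everywhere else. Its prior probability is $\Pi_J=(1-\rho)^h\rho^{h+1}p^{-h}$.

Let $m_i$ be the number of points left after $i$ cuts. The marginal likelihood of the chain is $\mathcal L_J=\prod_{i<h}w(m_i-m_{i+1},m_{i+1})$, and $\Phi_m\ge\sum_J\Pi_J\mathcal L_J$.

The density $f_S$ is obtained from this chain with upper-half probabilities $\theta_i\in[1/2,2/3]$. Hence
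$$\frac{\prod_{y\in Y}f_S(y)}{\mathcal L_J}=\prod_{i<h}\frac{\Pr(\mathrm{Bin}(m_i,\theta_i)=m_{i+1})}{b_{m_i}(m_{i+1})}\le\prod_{i<h}C\sqrt{m_i+1}.$$
The inequality follows from (2.4). The binomial probability is $O(m_i^{-1/2})$ everywhere, and it is exponentially small outside $[m_i/4,3m_i/4]$.

Let $\mathcal G$ be the event that $m_i\le2m2^{-i}$ for all $i<h$ and $\prod_yf_S(y)\ge e^{R/40}$. Chernoff's bound controls the counts. For the likelihood, use $\int\sqrt{f_S}\le1-2^{-h}/40$ and apply Markov's inequality to $\prod_yf_S(y)^{-1/2}$. This gives the stated probability.

On $\mathcal G$, the displayed ratio is at most $C^hR^{h/2}2^{h(h+1)/4}$. The number of possible lists is $(p)_h\ge(p/e)^h$. Thus, on $\mathcal G$,
$$\frac1{(p)_h}\prod_{y\in Y}f_S(y)\le L\,\Pi_J\mathcal L_J.$$
Summing over $J$ and integrating gives (i). Keeping one term gives (ii). ∎

Call a node of $T$ a *site* if it contains exactly $m$ points and its parent contains more. Distinct sites are disjoint. Let $K$ be their number.

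**Lemma 5.3.** *Fix $\rho<1/2$ and $\gamma'\in(0,\gamma)$. There is $c_0>0$ such that, if $1\le m\le n^{o(1)}$, then $P(K\ge n^{\gamma'})\ge c_0$ for all large $n$.*

*Proof.* We use an embedded branching process, as in Biggins (1977). By (2.2), weighting the Beta law by $2(1-\rho)\theta^\gamma$ gives a probability law. Let $S_d$ be a sum of $d$ independent copies of $-\log\theta$ under this law, and let $\nu>0$ be their mean. For any nonnegative function $F$,
$$E\sum_{A\in T\text{ of level }d}F(-\log Q(A))=E\big[e^{\gamma S_d}F(S_d)\big].$$

Fix a small $\sigma>0$. By the law of large numbers, we can fix $d$ so that the expected number of level-$d$ nodes with mass in $[e^{-(1+\sigma)\nu d},e^{-(1-\sigma)\nu d}]$ is at least $e^{(1-2\sigma)\gamma\nu d}>1$.

Repeat this selection inside each selected node, using relative masses. The result is a supercritical Galton–Watson process with bounded offspring. By the Paley–Zygmund inequality, each generation reaches half its mean size with probability bounded away from zero.

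Take generation $\lfloor(1-2\sigma)\log n/(\nu d)\rfloor$. With probability at least $c$, it has at least $cn^{(1-2\sigma)^2\gamma}$ nodes, each with $n^\sigma\le nQ(A)\le Cn^{3\sigma}$. By Chernoff's bound, all their counts lie in $(m,2Cn^{3\sigma}]$ with probability $1-o(1)$.

By (P1) and (2.4), these nodes independently have a left child with exactly $m$ points, each with probability at least $cn^{-3\sigma(1+\alpha)}$. Choose $\sigma$ so that $(1-2\sigma)^2\gamma-3\sigma(1+\alpha)>\gamma'$, and apply Chernoff's bound once more. ∎

**Theorem 5.4.** *Fix $\rho$, $\alpha$ and $\varepsilon\in(0,1]$. There is $\delta_0>0$ such that the following holds for all large $N$. Let $\log N\le p\le N$, $R=\lceil\log N\rceil^3$ and $m=2^hR$. Assume one of two settings:*

*I. $\rho<1/2$, $n=N$, $\delta=\delta_0$ and $2\le h\le(2-\varepsilon)\sqrt{\gamma\log_2N}$;*

*II. $n=m$, $\delta=1/N$ and $2\le h\le(2-\varepsilon)\sqrt{\log_2N}$.*

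*Then any algorithm for $\delta$-accurate inference with running time $t$ gives a test for $\mathrm{PS}(p,h,R)$ with advantage at least $1/3$ and running time $tN^{O(1)}$.*

*Proof.* Take $\Lambda=\lceil C\log N\rceil$ so that all points have at most $\Lambda$ cuts on their paths with probability at least $1-1/N$.

*Step 1: embedding the sample.* In setting I, simulate the model conditioned on $K\ge N^{(1-\varepsilon/4)\gamma}$, generating digits on demand. By Lemma 5.3, rejection sampling does this in polynomial time, except with probability $o(1)$. Choose a site $A$ uniformly and replace its points by the affine image of $Y$. Call the resulting data $\boldsymbol x[Y]$. In setting II, take $A=\Omega$ and $\boldsymbol x[Y]=Y$. In both settings, $A$ has level at most $\Lambda$ with probability $1-o(1)$.

Set $\delta_0=c_0/20$ in setting I. We claim that, for $Y$ either uniform or planted, and any event $F$ concerning the data and the coins of the algorithm,
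$$P(F)\le\delta+O(1/N)\quad\Longrightarrow\quad\Pr(F\text{ occurs on }\boldsymbol x[Y])\le\tfrac1{20}+o(1).\tag{5.1}$$

In the planted case, first condition on $\mathcal G$. This changes probabilities by $o(1)$. The law of $Y$ then has density at most $2L$ relative to $\Phi_m$. For uniform $Y$ the same bound holds because $\Phi_m\ge\rho$.

In setting II we have $L\le N^{(1-\varepsilon/2)^2+o(1)}$, and (5.1) follows.

In setting I, condition on the process stopped at the first nodes with at most $m$ points. By (P1), the samples in the $K$ sites are independent with density $\Phi_m$. The likelihood ratio caused by replacing a random one is an average of $K$ independent variables, each with mean $1$ and variance at most $2L$. The replacement therefore changes the law of the data by at most $\sqrt{2L/K}$ in total variation.

This distance is $o(1)$, since $L\le N^{(1-\varepsilon/2)^2\gamma+o(1)}$. The initial conditioning multiplies probabilities by at most $1/c_0$, so (5.1) follows again.

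*Step 2: a test from the marginal likelihood.* Suppose the algorithm satisfies Definition 2.1(a). Draw an independent uniform sample $Y'$. Run the algorithm with independent coins on $\boldsymbol x[Y]$ and $\boldsymbol x[Y']$, using the same site and the same surrounding data. Accept if the first output is strictly larger. Under the null, the acceptance probability is at most $1/2$ by symmetry.

For a fixed region $A$, let $\omega_A$ be the conditional probability under $P$ that $A$ is a node of $T$, given the indices of the points in $A$ and the values of all other points. Then $P(A\in T,\ \omega_A<u)\le u$ for every $u$. There are at most $(2p)^{\Lambda+1}$ regions of level at most $\Lambda$. With probability $1-o(1)$, the chosen site therefore has
$$\omega_A\ge(2p)^{-\Lambda-2}\ge e^{-C\log^2N}.$$
In setting II, $\omega_A=1$.

Put $I=\int\Phi_n(\boldsymbol x[y])\,dy$. Under the conditioning that defines $\omega_A$, the rescaled points in $A$ have density $\Phi_n(\boldsymbol x[y])/I$. Given also that $A\in T$, they have density $\Phi_m(y)$. Hence
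$$\Phi_n(\boldsymbol x[y])\ge I\,\omega_A\,\Phi_m(y).$$

By Markov's inequality, $\Phi_n(\boldsymbol x[Y'])\le NI$ with probability at least $1-1/N$. Under the alternative, Lemma 5.2(ii) now gives, with probability $1-o(1)$,
$$\frac{\Phi_n(\boldsymbol x[Y])}{\Phi_n(\boldsymbol x[Y'])}\ge e^{R/40-C\log^2N}>4.$$
By (5.1), both outputs are within a factor of $2$ with probability at least $9/10-o(1)$. The advantage is at least $2/5-o(1)$.

*Step 3: a test from a posterior sample.* Suppose the algorithm satisfies Definition 2.1(b). For a tree $\tau$ and a region $A'$, let $J_\tau(A')$ be the set of coordinates cut on the root-to-leaf paths of the data points in $A'$. Call $\tau$ *regular* if its depth is at most $\Lambda$ and
$$Z_j(A')\le C\sqrt{n(A')}\,\log N$$
for every region $A'$ of level at most $2\Lambda$ and every $j\notin J_\tau(A')$.

The true tree is regular with probability $1-O(1/N)$ when $C$ is large. To see this, fix $A'$ and $j$. Condition on $\tau^*$, the leaf of every point, and the indices of the points in $A'$. If $j\notin J_{\tau^*}(A')$, then by (P3) these points fall on the two sides of the cut by independent fair coins. Apply Hoeffding's inequality and a union bound over the $e^{O(\log^2N)}$ pairs $(A',j)$.

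Under $P$, the output $\hat\tau$ is thus irregular with probability at most $\delta+O(1/N)$. By (5.1), the output on $\boldsymbol x[Y]$ is regular with probability at least $19/20-o(1)$.

Under the alternative, take $j\in S$ and let $A'$ be the image of $\mathcal C_{S\setminus\{j\}}$ in $A$. Its two halves along $j$ have expected counts $3R/2$ and at most $R$. With probability $1-o(1)$, we have $n(A')\le3R$ and $Z_j(A')\ge R/4$ for all $j\in S$. Since $\sqrt R\gg\log N$, regularity forces $S\subseteq J_{\hat\tau}(A)$.

The test rejects if $|J_{\hat\tau}(A)|>m\Lambda$. Otherwise it examines all $h$-element subsets $S'$ of $J_{\hat\tau}(A)$, of which there are at most $(m\Lambda)^h=N^{O(1)}$. It accepts if some $\mathcal C_{S'}$ contains at least $5R/4$ points of $Y$.

Under the alternative, this test accepts with probability at least $19/20-o(1)$. Under the null, it accepts with probability at most $p^he^{-cR}=o(1)$. ∎

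### 5.2 Hardness of planted subcubes

In the *noisy $k$-parity problem* we observe independent vectors $z\in\{-1,1\}^d$. Under the null they are uniform. Under the alternative they have density $1+\frac12\prod_{g\in G}z_g$ relative to the uniform law, for an unknown set $G$ of size $k$. Labelled examples of a $(k-1)$-sparse parity with noise rate $1/4$ have this form.

Sparse noisy parity is a standard source of hardness in learning theory (Feldman et al., 2009). The known algorithms take time $d^{\Omega(k)}$ in the range considered here (Valiant, 2015). In the two hypotheses below, tests may be randomized and non-uniform.

**Hypothesis A.** There is $c>0$ such that, along any sequence with $k\to\infty$ and $k\le\log d$, no test for noisy $k$-parity runs in time $d^{ck}$ and has advantage at least $1/4$ for every $G$.

A parity cannot be placed directly in a site. Its tree reuses the same coordinates at about $2^k$ nodes, which is far too unlikely under the prior. We first transform it so that almost all of its signal lies in a single subcube. The intermediate density is, apart from its coefficient, the planted orthogonal vectors distribution of Kühnemann et al. (2025).

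**Lemma 5.5.** *Let $h=ks\ge2$, $d=\lfloor p/s\rfloor\ge k$ and $q=2^{-s}$, with $kq\le1/2$. There is a polynomial-time map from $2^hR$ samples of noisy $k$-parity to samples in $\Omega$ with the following properties. It sends the null to the uniform law. It sends each alternative to within total variation distance $\sqrt{Rkq}$ of the alternative of $\mathrm{PS}(p,h,R)$.*

*Proof.* Replace each sign $z_g$ by a block of $s$ bits. If $z_g=1$, output the all-ones block with probability $2q$. In every other case, output a uniform choice among the remaining blocks.

Pad to $p$ bits with fair coins, and apply the same uniformly random permutation of coordinates to all samples. Use these bits as leading digits, and generate later digits by fair coins on demand. Uniform inputs give uniform outputs.

For uniform $z_g$, its conditional mean $\psi_g$ given its block equals $1$ on the all-ones block and $-q/(1-q)$ elsewhere. Under the alternative, the output therefore has density $1+\frac12u$, where $u=\prod_{g\in G}\psi_g$.

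Let $S$ be the permuted union of the blocks in $G$. It is a uniform set of size $h$. The function $u$ has mean zero and equals $1$ on $\mathcal C_S$. Thus $\Psi_S$ is its conditional mean given $\mathbf 1_{\mathcal C_S}$, and
$$\int(u-\Psi_S)^2=\Big(\frac q{1-q}\Big)^k-\frac{2^{-h}}{1-2^{-h}}\le2^{-h}\big((1-q)^{-k}-1\big)\le2kq\,2^{-h}.$$

Since $f_S\ge1/2$, the chi-square divergence of $1+\frac12u$ from $f_S$ is at most $kq2^{-h}$. The Kullback–Leibler divergence for the whole sample is then at most $Rkq$. Pinsker's inequality completes the proof. ∎

The exact constant in the exponent needs a sharper and less standard assumption.

**Hypothesis B.** For each $\varepsilon>0$, along any sequence with $h\to\infty$, $h\le\log p$ and $\log R=o(h)$, no test for $\mathrm{PS}(p,h,R)$ runs in time $p^{(1-\varepsilon)h}$ and has advantage at least $1/3$.

We verify its analogue in the statistical query model, using the correlation method of Feldman et al. (2017). A query is a function $\phi:\Omega\to[0,1]$. If its true mean is $v$, the oracle $\mathrm{VSTAT}(V)$ may return any value within $\max\{1/V,\sqrt{v(1-v)/V}\}$ of $v$. The parameter $V$ plays the role of the sample size.

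**Proposition 5.6.** *Let $r\ge0$ be an integer. A test for the planted subcube that has advantage $1/3$ against every $\mathrm{VSTAT}(2^{h+r})$ oracle makes at least $\binom ph/\big(12(2hp)^r\big)$ queries. This is $p^{(1-o(1))h}$ when $h\to\infty$, $h\le\log p$ and $r=o(h)$.*

*Proof.* Put $V=2^{h+r}$. Let the oracle return the uniform mean $v_0$ whenever this is allowed. If it is not allowed under $f_S$, then $\Delta=|v-v_0|$ satisfies
$$\int(\phi-v_0)^2\le v_0(1-v_0)\le v(1-v)+\Delta\le2V\Delta^2.$$

Let $\mathcal S$ be a nonempty family of such sets on which $v-v_0$ has a common sign. Since $v-v_0=\frac12\int(\phi-v_0)\Psi_S$, the Cauchy–Schwarz inequality gives
$$\frac1{|\mathcal S|^2}\sum_{S,S'\in\mathcal S}\int\Psi_S\Psi_{S'}\ge\frac2V.$$

Direct calculation gives $\int\Psi_S\Psi_{S'}\le2^{1-h-|S'\setminus S|}$. For each $S$, at most $(hp)^r$ sets $S'$ have $|S'\setminus S|\le r$. The left side above is thus at most $1/V+2^{1-h}(hp)^r/|\mathcal S|$, so $|\mathcal S|\le2(2hp)^r$.

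Each query therefore excludes at most $4(2hp)^r$ sets. On any set not excluded along the null transcript, the test behaves exactly as under the null. The bound follows. ∎

**Theorem 5.7.** *Fix $\rho$ and $\alpha$. In (i) and (ii), assume $\rho<1/2$ and let $n\to\infty$ with $p\le n$.*

*(i) Under Hypothesis A there are $c,\delta_0>0$ such that, if $\log p/(\sqrt{\log n}\,\log\log n)\to\infty$, then $\delta_0$-accurate inference needs time at least*
$$p^{\,c\sqrt{\log n}/\log\log n}.$$

*(ii) Under Hypothesis B, for each $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that, if $\log p/\sqrt{\log n}\to\infty$, then $\delta_0$-accurate inference needs time at least*
$$p^{\,(2-\varepsilon)\sqrt{\gamma\log_2n}}.$$

*(iii) Under Hypothesis A, for any $\rho\in(0,1)$, no algorithm performs $\delta$-accurate inference in time polynomial in $n$, $p$ and $1/\delta$.*

*Proof.* For (i), use setting I of Theorem 5.4 with $\varepsilon=1$. Take
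$$s=\lceil5\log_2\log N\rceil,\qquad k=\big\lfloor\sqrt{\gamma\log_2N}/s\big\rfloor,\qquad h=ks.$$
Then $Rk2^{-s}\to0$. By Lemma 5.5, inference in time $t$ gives a test for noisy $k$-parity on $d=\lfloor p/s\rfloor$ variables, with advantage $1/3-o(1)$ and running time $tN^{O(1)}$.

The condition on $p$ implies $k\le\log d$, $d=p^{1-o(1)}$ and $N^{O(1)}=d^{o(k)}$. Hypothesis A then gives $t\ge p^{\Omega(k)}$.

For (ii), use setting I with $h=\lfloor(2-\varepsilon/2)\sqrt{\gamma\log_2N}\rfloor$. We have $h\le\log p$, $\log R=o(h)$ and $N^{O(1)}=p^{o(h)}$. Hypothesis B gives $t\ge p^{(1-o(1))h}$.

For (iii), repeat the proof of (i) in setting II, with $p=N$ and with $1$ in place of $\gamma$. A polynomial-time inference algorithm would give a test running in time $d^{O(1)}$ while $k\to\infty$. ∎

## 6 Discussion

For data drawn from a prior with $\rho<1/2$, our results locate the dimension at which OPT inference stops being polynomial. It is polynomial when $\log p=O(\sqrt{\log n})$. For $p\le n$ and a small constant error, it is superpolynomial under Hypothesis B as soon as $\log p\gg\sqrt{\log n}$. Hypothesis A gives the same boundary up to a factor of $\log\log n$ in $\log p$.

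RL-OPT pays the factor $p^h$ of an $h$-level lookahead, with $h$ about $2\sqrt{\gamma\log_2n}$, and may spend it anywhere along a path. The lower bounds apply to all algorithms, including sequential Monte Carlo and Markov chain samplers.

Several restrictions should be kept in mind. First, the error guarantee is an average over the prior. It extends, with error $K\delta$, to any data law whose density is at most $K\Phi_n$, but it is not a uniform guarantee over fixed densities. Second, the lower bounds are conditional, and for $\rho\ge1/2$ they concern only errors that tend to zero. Third, they concern the posterior and the marginal likelihood. A good point estimate may be cheaper, since the hard region carries little mass.

We have not optimized the polynomial factor in Theorem 4.4 or tested RL-OPT in simulations. Two questions remain open: whether that factor can be made nearly linear in $n$, and whether the $\log\log n$ loss under Hypothesis A can be removed.
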